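# THE COST OF AN UNKNOWN NULLSPACE IN REDUCED RANK MODELING FOR GAUSSIAN NOISE OF ARBITRARY COLOR

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the reconstruction of an $M\times N$ matrix of rank at most $r$, where $M\ge N>r$, in Gaussian noise with a known but arbitrary positive definite covariance. The error is measured in the noise-whitened norm. With a known nullspace the minimax mean-square error is $Mr$, and the Cramér-Rao bound suggests that not knowing it costs a further $r(N-r)$. We show that the true cost, in the worst case over noise colors and Signal-to-Noise Ratios, is $r(N-r)\log(2M/N)$ up to absolute constants. The upper bound is attained by averaging two nullspace fits, found by a global search, and it extends to matrices that are not of low rank. For Maximum Likelihood with $r\le N/2$, the worst-case cost is instead of order $r\sqrt{MN}$. The errors of both methods are at most $1+o(1)$ times the Cramér-Rao bound as $M/N\to\infty$, uniformly in the low-rank signal and the noise color.**

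## I. Introduction

When a low-rank matrix is observed in colored Gaussian noise, its Maximum Likelihood (ML) estimate is a weighted low-rank approximation of the data. Viberg and McKelvey [1], building on [2], [3], recently showed that a weighted least-squares fit of the nullspace reaches the Cramér-Rao Bound (CRB) for any noise color. Their result is a limit as the Signal-to-Noise Ratio (SNR) grows, with the color and the dimensions fixed. They leave open the analysis for a large number of rows $M$.

The underlying question is how closely the CRB can be approached when nothing is assumed about either the color or the SNR. A perturbation analysis cannot answer it, because the SNR at which the expansion becomes accurate depends on the color. The best color-free guarantee that we know of exceeds the CRB by a logarithmic factor [4].

We answer the question for Gaussian noise and the whitened error, for all $M\ge N>r$, up to absolute constants in the term that is added to $Mr$. Theorem 1 gives an estimator whose error is at most $Mr+O(r(N-r)\log(2M/N))$. Theorem 2 shows that for some colors no estimator improves on this order. Theorem 3 determines the worst case for ML. For fixed $N$ and $r\le N/2$, the worst-case excess over the CRB grows as $\sqrt M$ for ML, and only as $\log M$ for the proposed estimator. Earlier work, and the ideas that we borrow from it, are discussed in Section V.

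## II. Problem Formulation

Let $M\ge N>r\ge1$, and consider the real $M\times N$ data matrix

$$\mathbf Y=\mathbf X+\mathbf E,\qquad \operatorname{vec}(\mathbf E)\sim\mathcal N(0,\mathbf C),\tag{1}$$

where $\mathbf X$ is deterministic and $\mathbf C>0$ is known. The error of an estimate is measured by

$$\|\hat{\mathbf X}-\mathbf X\|_{\mathbf C^{-1}}^2=|\mathbf C^{-1/2}\operatorname{vec}(\hat{\mathbf X}-\mathbf X)|^2 .$$

Here $|\cdot|$ is the Euclidean norm and the square root is symmetric. Throughout, we write

$$p=N-r,\quad m=Mr,\quad q=rp,\quad Q=q\log\big(e(1+M/N)\big).\tag{2}$$

Thus $Q$ is of the order $r(N-r)\log(2M/N)$.

### A. Image Space and Nullspace

The whitened form of (1) is $y=x+g$, where $g\sim\mathcal N(0,I)$. Let $\mathbf R$ be $r\times N$ of full rank, and let the $N\times p$ matrix $\mathbf N$ span its nullspace. As in [1]–[3], the subspaces

$$\{\mathbf C^{-1/2}\operatorname{vec}(\mathbf L\mathbf R):\mathbf L\in\mathbb R^{M\times r}\},\qquad \{\mathbf C^{1/2}\operatorname{vec}(\mathbf Z\mathbf N^T):\mathbf Z\in\mathbb R^{M\times p}\}\tag{3}$$

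are orthogonal complements. Denote the orthogonal projections onto them by $P$ and $P^\perp$, and let $\mathcal P$ be the compact set of all such $P$. Each $P$ has rank $m$.

For a given nullspace, the least-squares fit is $Py$, with residual

$$V(P)=|P^\perp y|^2 .\tag{4}$$

This is the concentrated criterion of [1, Eq. (30)]. The ML estimate is $\hat Py$, where $\hat P$ minimizes $V$. All optimizers are chosen measurably.

### B. The Cramér-Rao Bound

If $P_0x=x$, then $\mathrm E|P_0y-x|^2=m$, which is the minimax error for a known nullspace. For an unknown nullspace, the CRB for $x$ at a matrix of rank $r$ is the projection onto the tangent space of the model. For every color, its trace is

$$d=m+q=r(M+N-r).$$

We compare $d$ with the minimax error

$$\mathcal R(\mathbf C)=\inf_{\hat{\mathbf X}}\ \sup_{\operatorname{rank}\mathbf X\le r}\mathrm E\|\hat{\mathbf X}-\mathbf X\|^2_{\mathbf C^{-1}},\tag{5}$$

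where the estimate may have any rank. Since $\mathbf X$ can be scaled freely, (5) covers all SNRs. The local asymptotic minimax theorem [5], applied at high SNR, gives $\mathcal R(\mathbf C)\ge d$.

## III. Color-Free Bounds on the Noise

We must control how well the subspaces (3) can fit the noise. We do so by counting dimensions, since these are unaffected by $\mathbf C$.

### A. The Hilbert Series

Let $\mathcal K\subset\mathbb C^n$ be closed under complex scaling. Let $h_k$ be the dimension of $\operatorname{span}\{v^{\otimes k}:v\in\mathcal K\}$. Equivalently, $h_k$ is the dimension of the space of degree-$k$ forms restricted to $\mathcal K$. The Hilbert series of $\mathcal K$ is

$$H(\theta)=\sum_{k\ge0}h_k\theta^k,\qquad 0<\theta<1 .$$

Applying a linear map to $\mathcal K$ cannot increase $H$. Replacing $\mathcal K$ by $\mathcal K+\mathbb Cx$ replaces $h_k$ by at most $h_0+\dots+h_k$, and so multiplies $H$ by at most $(1-\theta)^{-1}$.

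We use one classical result. The coordinate ring of the complex $M\times N$ matrices of rank at most $r$ is Cohen–Macaulay of dimension $d$ [6]. Consequently, $(1-\theta)^dH(\theta)$ is a polynomial with non-negative coefficients. Their sum is the degree of the variety, which by [7, Example 19.10] is

$$D=\prod_{a=1}^r\prod_{j=1}^{p}\frac{M-r+a+j-1}{a+j-1}.$$

Each numerator is at most $M+N$. By concavity,

$$\log\frac{a+j-1}{N}\ge\frac rN\log\frac{a-1/2}{r}+\frac pN\log\frac{j-1/2}{p}.$$

The average of the right side over $a$ and $j$ is at least $\int_0^1\log t\,dt=-1$. Hence $D\le e^Q$. The same calculation applies with $r$ and $p$ interchanged. For $s\in\{r,p\}$, the matrices of rank at most $s$ therefore satisfy

$$H(\theta)\le e^Q(1-\theta)^{-Ms-q}.\tag{6}$$

### B. Two Maximal Inequalities

*Lemma 1:* Let $\mathcal S$ be a family of subspaces of $\mathbb R^n$, each of dimension at least $\mu$ and with its complexification contained in $\mathcal K$. Let $P_S$ project onto $S$. Then

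$$\mathrm E\exp\Big(\frac\theta2\sup_{S\in\mathcal S}|P_Sg|^2\Big)\le(1-\theta)^{\mu/2}H(\theta).$$

*Proof:* Let $z=(g+ig')/\sqrt2$, where $g'$ is an independent copy of $g$. Let $\Pi_k$ project onto $\operatorname{span}\{v^{\otimes k}:v\in\mathcal K\}$. Every unit vector $v\in\mathcal K$ satisfies $|v^*z|^{2k}\le|\Pi_kz^{\otimes k}|^2$.

By Wick's formula, $\mathrm E[z^{\otimes k}(z^{\otimes k})^*]$ is $k!$ times the projection onto the symmetric tensors. Thus $\mathrm E\sup_S|P_Sz|^{2k}\le k!\,h_k$. Summing the exponential series gives

$$\mathrm E\sup_S\exp\Big(\frac\theta2|P_Sg|^2+\frac\theta2|P_Sg'|^2\Big)\le H(\theta).$$

Moving the expectation over $g'$ inside the supremum can only decrease the left side. That expectation contributes a factor $(1-\theta)^{-\dim S/2}\ge(1-\theta)^{-\mu/2}$. □

The next lemma removes the contribution of the $\mu$ linear parameters.

*Lemma 2:* In the setting of Lemma 1, let $P_0$ be a fixed orthogonal projection of rank $\mu$. For $\lambda>0$, put $\theta=\lambda/(1+\lambda)$ and

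$$\Lambda=\sup_{S\in\mathcal S}\,\sup_{v\in S}\big\{2\langle v,g\rangle-|v|^2-\lambda|P_0^\perp v|^2\big\}-|P_0g|^2 .\tag{7}$$

Then $\mathrm E\,e^{\lambda\Lambda/2}\le(1-\theta)^\mu H(\theta)$.

*Proof:* Set $F=(I+\lambda P_0)^{1/2}$, $\tilde g=Fg$ and $\tilde v=(1+\lambda)F^{-1}v$. Since $(1+\lambda)F^{-2}=I+\lambda P_0^\perp$, we have

$$\theta\big(2\langle\tilde v,\tilde g\rangle-|\tilde v|^2\big)=\lambda\big(2\langle v,g\rangle-|v|^2-\lambda|P_0^\perp v|^2\big).$$

Also $|\tilde g|^2=|g|^2+\lambda|P_0g|^2$. Therefore

$$\lambda\Lambda-|g|^2=\theta\sup_S|P_{F^{-1}S}\,\tilde g|^2-|\tilde g|^2 .$$

Change variables from $g$ to $\tilde g$ in the Gaussian integral. This produces the factor $\det F^{-1}=(1-\theta)^{\mu/2}$. Lemma 1, applied to the subspaces $F^{-1}S$, completes the proof. □

### C. Application to the Image Space and the Nullspace

We now apply Lemma 2 to both families in (3). Fix $P_0\in\mathcal P$ and two vectors $x_1,x_2$. The reflected noise $\bar g=P_0^\perp g-P_0g$ is again standard Gaussian. For $P\in\mathcal P$, let

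$$B=P-P_0=P_0^\perp P-P_0P^\perp=PP_0^\perp-P^\perp P_0 .$$

In each of the last two expressions, the two terms have orthogonal ranges. It follows that

$$T:=|Bg|^2=|PP_0^\perp g|^2+|P^\perp P_0g|^2=|B\bar g|^2 .\tag{8}$$

Let $\Pi$ project onto the span of the orthogonal vectors $P^\perp x_1$ and $Px_2$.

*Lemma 3:* There is a random variable $\Lambda$ with $\mathrm E\,e^{\Lambda/120}\le e^{2Q}$ such that, for all $P\in\mathcal P$ and $h\in\{g,\bar g\}$,

$$|h^TBh|\le\Gamma,\qquad|\Pi h|^2\le\tfrac{31}{15}\Gamma,\qquad\text{where }\ \Gamma=\Lambda+T/60 .\tag{9}$$

*Proof:* Take $\lambda=1/60$. Form (7) for the family $\operatorname{range}(P)+\mathbb Rx_1$ with reference projection $P_0$, and for the family $\operatorname{range}(P^\perp)+\mathbb Rx_2$ with reference projection $P_0^\perp$. Do this for both $g$ and $\bar g$, and let $\Lambda$ be the largest of the four variables.

By (3), the two families lie in linear images of the matrices of rank at most $r$ and $p$, respectively, each with a line added. Lemma 2 and (6) give

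$$\mathrm E\,e^{\lambda\Lambda/2}\le4e^Q(1+\lambda)^{q+1}\le e^{2Q},$$

where the last step uses $Q\ge q\log(2e)$.

Put $T_1=|P_0^\perp Ph|^2$ and $T_2=|P_0P^\perp h|^2$, so that $T_1+T_2=T$. Choosing $v=Ph$ in the first family and $v=P^\perp h$ in the second gives

$$h^TBh\le\Lambda+\lambda T_1,\qquad-h^TBh\le\Lambda+\lambda T_2 .$$

This proves the first bound in (9).

Next, let $\Pi_1$ and $\Pi_2$ project onto the spans of $P^\perp x_1$ and $Px_2$. In the first family choose $v=Ph+w$, with $w=\Pi_1h/(1+2\lambda)$. Then $w\perp Ph$ and $|P_0^\perp v|^2\le2T_1+2|w|^2$, so

$$h^TBh+\frac{|\Pi_1h|^2}{1+2\lambda}\le\Lambda+2\lambda T_1 .$$

The corresponding choice in the second family yields

$$-h^TBh+\frac{|\Pi_2h|^2}{1+2\lambda}\le\Lambda+2\lambda T_2 .$$

Adding these inequalities gives $|\Pi h|^2\le2(1+2\lambda)\Gamma$, which is the second bound. □

## IV. The Paired Nullspace Estimator

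When several nullspaces explain the data about equally well, ML selects one of them largely on the basis of the noise. The Paired Nullspace Estimator (PNE) instead looks for two good fits that disagree, and averages them:

$$(\hat P_1,\hat P_2)\in\arg\min_{P_1,P_2\in\mathcal P}\Big\{V(P_1)+V(P_2)-\tfrac14|P_1y-P_2y|^2\Big\},\tag{10}$$

$$\hat x=\tfrac12(\hat P_1y+\hat P_2y),\qquad\operatorname{vec}(\hat{\mathbf X})=\mathbf C^{1/2}\hat x .\tag{11}$$

The estimate has rank at most $2r$, and there is no parameter to tune.

### A. Performance Analysis

In this subsection $\mathbf X$ may have any rank. Fix $P_0\in\mathcal P$. Let $z_0=P_0y$, and for $i=1,2$ let $z_i=\hat P_iy$ and $\delta_i=z_i-z_0$.

Replacing $\hat P_1$ by $P_0$ cannot decrease the criterion in (10), so

$$V(\hat P_1)-V(P_0)\le\tfrac14|z_1-z_2|^2-\tfrac14|\delta_2|^2 .$$

The same holds with the indices 1 and 2 interchanged. We also have the identities

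$$|z_i-x|^2-|z_0-x|^2=V(\hat P_i)-V(P_0)+2\langle g,\delta_i\rangle,$$

$$|\hat x-x|^2=\tfrac12|z_1-x|^2+\tfrac12|z_2-x|^2-\tfrac14|z_1-z_2|^2 .$$

When these relations are combined, the terms in $|z_1-z_2|^2$ cancel. With $B=P-P_0$, we obtain

$$|\hat x-x|^2-|z_0-x|^2\le\sum_{i=1}^2\Big(\langle g,\delta_i\rangle-\tfrac18|\delta_i|^2\Big)\le\sup_{P\in\mathcal P}\Big\{2\langle g,By\rangle-\tfrac14|By|^2\Big\}.\tag{12}$$

Apply Lemma 3 with $x_1=P_0x$ and $x_2=P_0^\perp x$. The vectors

$$b=Bx=Px_2-P^\perp x_1,\qquad\bar b=Px_2+P^\perp x_1$$

lie in the range of $\Pi$ and have the same norm. Moreover,

$$\langle Bg,b\rangle=\langle P_0^\perp g,Px_2\rangle+\langle P_0g,P^\perp x_1\rangle=\tfrac12\langle g,\bar b\rangle+\tfrac12\langle\bar g,b\rangle .$$

Let $s=\max(|\Pi g|,|\Pi\bar g|)$. Then both $|\langle g,b\rangle|$ and $|\langle Bg,b\rangle|$ are at most $s|b|$. Inserting $By=Bg+b$ and using (9), we find

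$$\begin{aligned}2\langle g,By\rangle-\tfrac14|By|^2&\le2\Gamma+\tfrac52s|b|-\tfrac14|b|^2-\tfrac14T\\&\le2\Gamma+\tfrac{25}4s^2-\tfrac14T\\&\le15\Gamma-\tfrac14T=15\Lambda .\end{aligned}$$

Thus (12) is at most $15\Lambda$. Jensen's inequality gives $\mathrm E\Lambda\le240Q$, and Markov's inequality gives $\Pr\{\Lambda>240Q+120t\}\le e^{-t}$. Finally, $\mathrm E|z_0-x|^2=|P_0^\perp x|^2+m$, and we may choose $P_0$ to minimize $|P_0^\perp x|$. This establishes the main upper bound.

**Theorem 1:** Assume (1), with any $\mathbf C>0$ and any matrix $\mathbf X$. The PNE satisfies

$$\mathrm E\|\hat{\mathbf X}-\mathbf X\|^2_{\mathbf C^{-1}}\le\min_{\operatorname{rank}\mathbf Z\le r}\|\mathbf Z-\mathbf X\|^2_{\mathbf C^{-1}}+Mr+3600\,Q .\tag{13}$$

Furthermore, for each fixed $P_0\in\mathcal P$ and $t>0$, with probability at least $1-e^{-t}$,

$$|\hat x-x|^2\le|P_0y-x|^2+3600\,Q+1800\,t .$$

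*Remark 1:* If $\operatorname{rank}\mathbf X\le r$, the ratio of (13) to the CRB is at most

$$1+3600\,\frac NM\log\big(e(1+M/N)\big).$$

This tends to one as $M/N\to\infty$, however $r$, $\mathbf C$ and $\mathbf X$ vary. The constant has not been optimized, and it is too large for numerical use at moderate dimensions. □

### B. Minimax Optimality

The logarithm in (13) does not appear in the CRB, but it cannot be removed.

**Theorem 2:** There is an absolute constant $c_0>0$ such that, for all $M\ge N>r\ge1$,

$$Mr+c_0\,Q\ \le\ \sup_{\mathbf C>0}\mathcal R(\mathbf C)\ \le\ Mr+3600\,Q .$$

As $M/N\to\infty$, the constant $c_0$ can be replaced by $2-o(1)$. The lower bounds hold even if the supremum is restricted to noise with independent rows.

*Proof:* The upper bound follows from Theorem 1. The lower bounds are proved in Appendix A.

The colors in that proof are very ill-conditioned. We do not claim that the logarithm is needed for every $\mathbf C$.

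### C. Comparison with Maximum Likelihood

**Theorem 3:** There is an absolute constant $c_1$ such that, under (1), for all $\mathbf C>0$ and all $\mathbf X$ of rank at most $r$,

$$\mathrm E\|\hat{\mathbf X}_{\rm ML}-\mathbf X\|^2_{\mathbf C^{-1}}\le Mr+c_1\,r\sqrt{MN}.$$

If $r\le N/2$, $\mathbf C=\mathbf I$ and $\mathbf X=\mathbf 0$, the error is at least $Mr+\frac14r\sqrt{MN}$.

*Proof:* See Appendix B.

For $r\le N/2$, white noise is thus already the worst color for ML, up to the constant in the second term. The leading term $Mr$ is optimal. The second term exceeds the optimal one by an unbounded factor as $M/N\to\infty$.

### D. Computational Cost

The criterion (10) involves $2r(N-r)$ non-linear parameters, regardless of $M$. Each evaluation requires two weighted linear least-squares fits. However, the search is non-convex, and Theorems 1 and 3 concern global minimizers. Weighted low-rank approximation is NP-hard in general [8], and we claim no efficient algorithm for (10). The theorems do not apply to the non-iterative estimator of [1].

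## V. Relation to Previous Work

The nullspace form of (4) comes from [2], [3], and its use for efficient non-iterative estimation at high SNR is due to [1]. It is known from array processing that the deterministic CRB for the subspace parameters need not be attainable as the number of snapshots grows [9]. This does not conflict with Remark 1, which concerns the whitened error of the whole matrix.

Error bounds of order $r(M+N)$ are known for white noise [10]. Exact asymptotic errors have been found for random rank-one signals in noise with a Kronecker covariance [11]. The closest result without such structure is that of Law, Ritov, Zhang and Zhu [4]. For rank-constrained least squares with $n$ arbitrary linear measurements and sub-Gaussian noise, they bound the total prediction error by $O(Mr\log n)$. For Gaussian noise, Example 1 below removes this logarithm. In the model (1), Theorems 1–3 also give the leading constant one and the order of the remainder.

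The PNE draws on the theory of aggregation. A finite list of $K$ projection estimates can be combined at an additive cost $O(\log K)$, as shown by Leung and Barron [12] and, with exponential tails, by Bellec [13]. The criterion (10) is a two-point form of $Q$-aggregation [14], related to the star and midpoint procedures of [15], [16]. The right side of (12) is an offset process in the sense of [17]. A direct discretization of the nullspace parameters would make $K$ depend on both the SNR and the condition number of $\mathbf C$. Lemmas 2 and 3 remove both dependencies.

Bounding a maximum by the dimension of a space of tensor powers, as in Lemma 1, is an idea found in [18], [19]. The packing argument in Appendix B adapts the Welch bound [20]. Our minimax lower bound combines Strassen's degeneration of matrix multiplication into independent scalar products [21] with the classical lower bound for sparse vectors [22].

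## VI. Examples

Two analytical examples illustrate the scope of the results.

*Example 1 (Missing data).* In [1], missing entries are represented by large noise variances. Theorems 1 and 3 hold uniformly in these variances and in the pattern of missing entries.

Entries that are entirely absent can also be treated, with a larger leading constant. Let the data be $\mathcal A(\mathbf X)+g$, where $\mathcal A$ is any linear map and $\operatorname{rank}\mathbf X\le r$. Let $\hat{\mathbf X}$ have rank at most $r$ and a residual no larger than that of $\mathbf X$. The error $\delta=\mathcal A(\hat{\mathbf X}-\mathbf X)$ satisfies $|\delta|^2\le2\langle g,\delta\rangle$. Hence $|\delta|^2\le4\sup_S|P_Sg|^2$, where $S$ runs over the subspaces $\{\mathcal A(\mathbf{LR})\}_{\mathbf L}+\mathbb R\mathcal A(\mathbf X)$. Lemma 1 with $\mu=0$ and $\theta=1/2$, together with (6) and Jensen's inequality, gives

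$$\mathrm E|\delta|^2\le16\big(Q+(d+1)\log2\big)\le31\,d .$$

The last step uses $Q\le d$ and $d\ge3$.

*Example 2 (Nearly equal singular values).* An estimator of rank at most $r$ cannot in general satisfy (13), whatever the constant. Let $M=N=2$, $r=1$, $\mathbf C=\mathbf I$ and $\mathbf X_\pm=\operatorname{diag}(\tau\pm1,\tau\mp1)$, with $\tau>1$. The best rank-one error is $(\tau-1)^2$ in both cases.

An estimate whose rows are multiples of a unit vector $v$ exceeds this error by at least $4\tau v_2^2$ for $\mathbf X_+$, and by at least $4\tau v_1^2$ for $\mathbf X_-$. The two expected excess errors therefore sum to at least $4\tau\int\min(f_+,f_-)$, where $f_\pm$ are the data densities. The integral is a positive constant, so the excess is unbounded in $\tau$.

## VII. Conclusions

For Gaussian noise of known covariance and the whitened error, the worst-case cost of an unknown nullspace is of order $r(N-r)\log(2M/N)$. An average of two nullspace fits attains this order, whereas ML pays order $r\sqrt{MN}$ when $r\le N/2$. As $M/N\to\infty$, the errors of both methods are at most $1+o(1)$ times the CRB, with no condition on the SNR or the color. The exact constant in Theorem 2, and corresponding results for the unweighted error, remain open.

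## Appendix

### A. Proof of the Lower Bounds in Theorem 2

Let $K=\lfloor M/(N-1)\rfloor\ge1$. We construct colors for which the model approximates $m$ free coordinates together with $q$ separate vectors in $\mathbb R^K$, each having one non-zero entry.

*Separating the nullspace parameters.* Form $K$ groups of $N-1$ rows. Label the rows within each group by $i=2,\dots,N$, and give any remaining rows the label $i=0$. Write $\mathbf X=\mathbf L[\mathbf I_r,\mathbf R_2]$. For a row $\nu$ with label $i$, and for $1\le a\le r$ and $1\le j\le p$, set

$$\mathbf L_{\nu a}=\varepsilon^{a^2-2ia}\ell_{\nu a},\qquad(\mathbf R_2)_{aj}=\varepsilon^{2aj}t_{aj},$$

where $\varepsilon>0$. Rescale the entries of $\mathbf X$ as

$$\tilde X_{\nu a}=\varepsilon^{2ia-a^2}\mathbf X_{\nu a}=\ell_{\nu a},$$

$$\tilde X_{\nu,r+j}=\varepsilon^{(i-j)^2}\mathbf X_{\nu,r+j}=\sum_{a=1}^r\varepsilon^{(i-j-a)^2}\ell_{\nu a}t_{aj}.$$

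As $\varepsilon\to0$, only the term $a=i-j$ survives, if it is present.

For each $(a,j)$ and each group $k$, consider the row labeled $a+j$. Its entries in columns $a$ and $r+j$ tend to a pair of the form $(\ell_k,\ell_kt_{aj})$. These $Kq$ pairs occupy disjoint positions. The other $m-Kq$ entries in the first $r$ columns are free, and all remaining entries tend to zero.

*Producing sparse vectors.* Fix $(a,j)$ and write $t=t_{aj}$. To the $k$th pair apply the invertible map $(\alpha,\beta)\mapsto(\alpha,(\beta-k\alpha)/\eta)$, where $\eta>0$. The limiting pair becomes

$$\big(\ell_k,\ \ell_k(t-k)/\eta\big).$$

Given an index $k_0$, an amplitude $s\ne0$ and a vector $f\in\mathbb R^K$, choose, for small $\eta$,

$$t=k_0+\eta f_{k_0}/s,\qquad\ell_{k_0}=s,\qquad\ell_k=\frac{\eta f_k}{t-k}\quad(k\ne k_0).$$

The second coordinates of the pairs then equal $f$. As $\eta\to0$, the first coordinates tend to $se_{k_0}$, where $e_k$ is the $k$th unit vector. These choices can be made separately for each $(a,j)$.

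Let $\mathbf A$ be the composition of the rescaling and the maps on the pairs, and set $\mathbf C=(\mathbf A^T\mathbf A)^{-1}$. Then $\mathbf A$ whitens the noise. It acts within rows, so the rows of the noise are independent.

*Bayes risk.* Let $\rho_K$ be the supremum of the Bayes risk in standard white noise, over finitely supported priors on $\{se_k:s\ne0,\ 1\le k\le K\}$. For one free scalar, the corresponding supremum is the minimax risk of a normal mean, which is 1. In particular, $\rho_K\ge1$.

Put independent finitely supported priors on the $m$ free coordinates and the $q$ sparse vectors. The Bayes risks of these components add. The construction approximates every support point by $\mathbf A\operatorname{vec}(\mathbf X)$ with $\operatorname{rank}\mathbf X\le r$, using the same $\mathbf A$ for all points. By dominated convergence, the Bayes risk of a finite prior is continuous in its support points. Letting $\varepsilon\to0$, then $\eta\to0$, and finally optimizing the priors gives

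$$\sup_{\mathbf C}\mathcal R(\mathbf C)\ge m+q\rho_K .\tag{14}$$

To bound $\rho_K$ for large $K$, fix $0<\gamma<1$, let $s=\sqrt{2(1-\gamma)\log K}$, and draw $k_0$ uniformly. The posterior probability of the true index is at most

$$\frac{e^{s^2+sg_{k_0}}}{\sum_{k\ne k_0}e^{sg_k}}\le\frac{e^{sg_{k_0}}}{\#\{k\ne k_0:g_k\ge s\}}.$$

The last numerator is $K^{o(1)}$ in probability. The denominator is binomial with mean $K^{\gamma-o(1)}$. Hence the posterior probability tends to zero in probability, and the Bayes risk is at least $(1-o(1))s^2$.

Since $\gamma$ is arbitrary, $\rho_K\ge(2-o(1))\log K$. Together with $\rho_K\ge1$ and $K+1>M/N$, inequality (14) proves both lower bounds. □

### B. Proof of Theorem 3

*Reduction.* Choose $P_*\in\mathcal P$ with $P_*x=x$. Put

$$b=\hat P^\perp x,\qquad A=g^T(\hat P-P_*)g,\qquad s=|\langle g,b\rangle|/|b|,$$

with $s=0$ if $b=0$. The inequality $V(\hat P)\le V(P_*)$ gives $|b|^2\le A+2s|b|$, and hence $|b|^2\le2A+4s^2$. Therefore

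$$|\hat Py-x|^2=|\hat Pg|^2+|b|^2\le|P_*g|^2+3A+4s^2 .\tag{15}$$

*Nets.* Let $\mathcal N_0=\{P_*\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal subset of $\mathcal P$ whose distinct elements satisfy $\|P-P'\|_F^2>2^{1-j}m$. Equivalently, $\operatorname{Tr}(PP')<(1-2^{-j})m$. For all $j\ge0$, every element of $\mathcal P$ is within squared distance $2^{1-j}m$ of $\mathcal N_j$.

The range of $P^{\otimes k}$ is that of $(\mathbf C^{-1/2}(\mathbf R^T\otimes\mathbf I_M))^{\otimes k}$. This matrix has $m^k$ columns and is a homogeneous polynomial of degree $k$ in $\mathbf R$. All these ranges thus lie in one space of dimension at most $m^k\beta_k$, where $\beta_k=\binom{k+rN-1}{k}$. Apply the inequality $(\operatorname{Tr}\Sigma)^2\le\operatorname{rank}(\Sigma)\operatorname{Tr}\Sigma^2$ to $\Sigma=\sum_{P\in\mathcal N_j}P^{\otimes k}$. The result is

$$\beta_k^{-1}\le|\mathcal N_j|^{-1}+\exp(-2^{-j}k).$$

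Take $k=8rN4^j$. Then $\beta_k\le(9e\,4^j)^{rN}$, and the exponential is at most $1/(2\beta_k)$. Hence $|\mathcal N_j|\le2\beta_k$, and

$$\log|\mathcal N_j|\le6rNj .\tag{16}$$

For a symmetric matrix $B$ with zero trace and spectral norm at most one,

$$\log\mathrm E\,e^{t\,g^TBg}\le\frac{t^2\|B\|_F^2}{1-2t},\qquad0<t<\tfrac12 .$$

The expected maximum of $n$ such forms with $\|B\|_F\le\sigma$ is therefore at most $2\sigma\sqrt{\log n}+2\log n$. Let $J=\lceil\log_2(2M/N)\rceil$. Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$, and sum over the links. By (16),

$$\mathrm E\max_{P_0\in\mathcal N_J}g^T(P_0-P_*)g\le\sum_{j=1}^J\Big(2\sqrt{2^{2-j}m\cdot6rNj}+12rNj\Big)=O\big(r\sqrt{MN}\big),\tag{17}$$

since $J^2=O(\sqrt{M/N})$. All implied constants in this proof are absolute.

*Cells.* The sets $\{P\in\mathcal P:\|P-P_0\|_F^2\le rN\}$, for $P_0\in\mathcal N_J$, cover $\mathcal P$. Fix one such cell. Apply Lemma 3 with its center $P_0$, and with $x_1=x$ and $x_2=0$. Write

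$$\alpha(P)=|PP_0^\perp g|^2,\qquad\kappa(P)=|P^\perp P_0g|^2 .$$

Then $T=\alpha+\kappa$ by (8), and $\alpha-\kappa=\frac12(g^TBg+\bar g^TB\bar g)$. Thus (9) gives $|\alpha-\kappa|\le\Lambda+T/60$, which implies

$$T\le3\min(\alpha,\kappa)+2\Lambda .$$

Here we used $\Lambda\ge0$, which follows from (9) at $P=P_0$.

Let $P^\circ$ maximize $\alpha$ over the cell, chosen as a function of $P_0^\perp g$ alone. For every $P$ in the cell,

$$T(P)\le3\alpha(P^\circ)+2\Lambda\le3T(P^\circ)+2\Lambda\le9\kappa(P^\circ)+8\Lambda .$$

Consequently, $\Gamma\le2\Lambda+\kappa(P^\circ)$ throughout the cell.

The projection $P^\circ$ is independent of $P_0g$. Given $P^\circ$, the variable $\kappa(P^\circ)$ is a Gaussian quadratic form with eigenvalues in $[0,1]$ and trace $\frac12\|P^\circ-P_0\|_F^2\le rN/2$. Hence $\mathrm E\,e^{\kappa(P^\circ)/4}\le e^{rN/4}$.

Let $\Gamma_{\max}$ be the supremum of $\Gamma$ over all cells and their elements. The exponential moment bounds for $\Lambda$ and $\kappa(P^\circ)$, together with (16), give

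$$\mathrm E\,\Gamma_{\max}=O\big(Q+rN+\log|\mathcal N_J|\big)=O(rNJ).\tag{18}$$

For a cell containing $\hat P$, (9) yields $A\le g^T(P_0-P_*)g+\Gamma_{\max}$ and $s^2\le\frac{31}{15}\Gamma_{\max}$. Inserting these bounds, (17) and (18) in (15) proves the upper bound.

*White noise.* Let $\mathbf X=\mathbf 0$, $\mathbf C=\mathbf I$ and $p\ge r$. The ML error is the maximum of $\|\mathbf E\mathbf W\|_F^2$ over $N\times r$ matrices $\mathbf W$ with orthonormal columns.

Partition $\mathbf E=[\mathbf E_1,\mathbf E_2]$, where $\mathbf E_1$ has $r$ columns. Let $\sigma_1,\dots,\sigma_r$ be the singular values of $\mathbf E_2^T\mathbf E_1$, and let $\mathbf U$ be its $p\times r$ orthonormal polar factor. The choice $\mathbf W=[\mathbf I_r,\mathbf U^T]^T/\sqrt2$ gives

$$\|\mathbf E\mathbf W\|_F^2=\tfrac12\|\mathbf E_1\|_F^2+\tfrac12\|\mathbf E_2\mathbf U\|_F^2+\sum_i\sigma_i .$$

Given $\mathbf E_1$, the matrix $\mathbf U$ depends only on the projection of $\mathbf E_2$ onto the column space of $\mathbf E_1$, and it spans the row space of that projection. Hence $\mathrm E\|\mathbf E_2\mathbf U\|_F^2=rp+(M-r)r\ge m$. Also $\mathrm E\|\mathbf E_1\|_F^2=m$.

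The Wishart moment formulas give

$$\mathrm E\sum_i\sigma_i^2=Mrp,\qquad\mathrm E\sum_i\sigma_i^4=Mrp\,\big[(p+1)(M+r+1)+Mr+2\big]\le6M^2rp^2 .$$

By Hölder's inequality and $p\ge N/2$,

$$\mathrm E\sum_i\sigma_i\ge\frac{(Mrp)^{3/2}}{(6M^2rp^2)^{1/2}}=r\sqrt{Mp/6}\ge\tfrac14r\sqrt{MN}.$$

This proves the lower bound. □
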